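# Forging Reliability in the Bayesian Bradley–Terry Model: A Construction and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Separation Reliability (PSR) was recently proposed as an internal check on rankings obtained from a hierarchical Bayesian Bradley–Terry model. We study the limits of such checks under adaptive pair selection, as the number of items $N$ grows. We construct a selection rule under which pure coin tosses give a PSR arbitrarily close to one, with probability arbitrarily close to one. The result concerns the exact posterior under the half-$t$ scale prior, and the rule uses at most $N^{5/4}\log^5N$ comparisons.

We then ask how accurate a genuine ranking can be while its comparison record remains indistinguishable from coin tosses. For independent Gaussian abilities, the answer in normalised Kendall distance is $N^{-1/2}$, up to logarithmic factors. The lower bound covers every adaptive rule, every finite budget and every bounded ability variance. It is attained, up to these factors, with ability variance $N^{-2}$ and at most $N^4$ comparisons. It is also attained at any fixed variance if calibrated anchor items are available.

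## 1 Introduction

Comparative judgement (CJ) ranks pieces of work from pairwise decisions. The true ranking is unavailable, so the result is usually defended by a reliability measure computed from the same decisions. The standard measure, Scale Separation Reliability (SSR), can be inflated by adaptive pairing [2, 3].

Jayasinghe, Walton, Rahat, Gray and Wheadon [1] propose a hierarchical Bayesian Bradley–Terry model (BBTM) and a posterior counterpart of SSR, called PSR. In their experiments PSR rises as the ranking improves. They regard it as independent of pair selection because it is computed from the posterior. Separately, they study ranking accuracy when judgements are replaced by coin tosses.

Together, these two parts of [1] raise a question: can the reliability measure tell that the judges tossed coins? There is reason to hope so. The BBTM learns the spread of the abilities, and its prior has positive density at spread zero, where the model describes coin tossing exactly. Nevertheless, adaptive selection can defeat it.

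The contributions are as follows.

- **PSR can be forged.** An explicit rule drives the exact hierarchical PSR towards one on pure noise, using a vanishing fraction of a round robin. The posterior also becomes confident in a ranking (Theorem 1).
- **A square-root law.** For independent Gaussian abilities of bounded variance, every rule with expected Kendall distance $o((N\log N)^{-1/2})$ produces a record distinguishable from coin tosses. At variance $N^{-2}$, distance $O(N^{-1/2}\log^{5/2}N)$ is reached with an indistinguishable record (Theorem 2).
- **Changing the statistic does not help.** For the Swiss rule and the small variances used here, no statistic of the record estimates ranking accuracy consistently for both genuine and coin-tossing judges (Corollary 1).

Section 2 reviews earlier work. Section 3 defines the model and the rule, and Section 4 proves the results. Section 5 treats calibrated anchors and discusses the restrictions. Section 6 concludes.

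## 2 Background and Literature Review

### 2.1 Reliability in adaptive comparative judgement

The closest earlier result is Bramley's simulation study [2], in which adaptive pairing gave high SSR on random judgements. Bramley and Vitello [3] found inflation with real examiners. Hamilton and Tawn [4] explain how adaptive schedules bias penalised likelihood estimates, and propose a bootstrap correction. These works concern particular estimators. The obstruction proved here applies to exact Bayesian inference and to every other function of the record.

Zhu [5] shows that label-free reliability statistics cannot isolate the quality of a judge in rubric scoring. Kunisky, Spielman and Yu [6] study the detection of a planted ranking in a complete tournament. Neither setting involves adaptive selection.

### 2.2 Evenly matched comparisons

It is a familiar observation that well-matched contests resemble chance. It appears in work on games [7] and on the consistency of language-model judges [8], and it underlies the difficulty of person-fit testing in adaptive tests [9]. The difficulty in CJ is that no ability is known beforehand. The rule must learn the abilities while keeping the whole record close to fair.

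### 2.3 Bayesian inference under adaptive sampling

De Heide and Grünwald [10] stress that calibration averaged over a prior need not hold at a fixed parameter value. Theorem 1 is a strong instance of this distinction. Its mechanism is related to Doob's argument and to predictive resampling [11]: a model fed with draws from its own predictions concentrates on a draw from its prior. We arrange for those predictions to be nearly fair coins.

The proofs also use Stein's integration by parts, a discrete form of Tanaka's local-time argument, and an Elo-type running score. These tools are standard. We know of no earlier version of either main theorem.

## 3 Methodology

### 3.1 Bayesian Bradley–Terry model

We measure abilities in units of two logits, which affects neither PSR nor rankings. If items $i,j$ are compared at time $t$, put $x_t=e_i-e_j$. The outcome $Y_t\in\{-1,1\}$ satisfies
$$
P(Y_t=1\mid\theta,\text{past})=\tfrac12\{1+\tanh(x_t^\top\theta)\}.
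$$
The *record* $\mathcal F_t$ consists of the first $t$ pairs and outcomes, together with any independent random seed. A *rule* selects each pair from the preceding record and stops within a finite budget. The final record is $\mathcal F$.

Under $P_Q$, abilities have prior $Q$ and outcomes follow the model. Under $P_0$, outcomes are independent fair signs. This is the case $\alpha=0$ of the robustness experiment in [1]. The distances $\mathrm{TV}$ and $\mathrm{KL}$ between such laws refer to the record.

In the BBTM, the $\theta_i$ are independent $\mathcal N(0,v)$ given $v$, and $\sqrt v$ has a fixed half-$t$ density $g$. Centring $\theta$ gives the prior of [1]. We use only that $g$ is bounded, and is continuous and positive at zero.

### 3.2 Posterior Separation Reliability

Write $y^\circ$ for a vector $y$ minus its coordinate average, and $|y|$ for its Euclidean norm. With $\mu=E[\theta\mid\mathcal F]$, the definition in [1] is
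$$
\mathrm{PSR}=1-\frac{E[\,|\theta^\circ-\mu^\circ|^2\mid\mathcal F]}{|\mu^\circ|^2}.
$$
The normalised Kendall distance $\tau(y,\theta)$ is the fraction of pairs ordered differently by $y$ and $\theta$. Ties are broken by label.

### 3.3 Pair selection

Put $\ell=\log N$. The rule uses a scale $s$, a number of rounds $K$, and a *working prior* $Q$. Under $Q$, the abilities are independent $\mathcal N(0,v)$ given $v$, and $u=v/s^2$ has some distribution on $I=[a,1/a]$.

**Swiss phase.** At the start of round $k=1,\dots,K$, every item is free. While more than
$$
n_k=\lceil\ell^4(1+ks^2)\rceil
$$
items are free, compare the two free items whose current posterior means under $Q$ are closest. Those two are then unavailable for the rest of the round.

Let $\xi_{ik}$ be $1$, $-1$ or $0$ according as item $i$ wins, loses or is unused in round $k$. Define
$$
w_k=\frac1{1/v+k},\qquad Z_i(v)=\sum_{k=1}^Kw_k\xi_{ik},\qquad z_i(u)=Z_i(s^2u)/s .
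$$
The functions $z_i$ are determined by the record.

For Theorem 1, the Swiss phase is preceded by a short opening phase and followed by a short scale phase. These are specified in the proofs of Theorem 1 and Lemma 6, respectively.

## 4 Limits of Internal Reliability

### 4.1 Assumptions

Lemmas 3–6 assume the following.

1. **Working prior.** The constant $a\in(0,1]$ is fixed. Constants may depend on $a$, but not on the distribution of $u$.
2. **Scale and budget.** $N$ is large, and one of two settings is used:
$$
\text{(A)}\quad s^{-2}=\lceil N^{1/4}\ell^4\rceil,\ \ K=\lceil\ell\rceil s^{-2};
\qquad
\text{(B)}\quad s=1/N,\ \ K=N^3 .
$$
In both, $\kappa=Ks^2$ satisfies $1\le\kappa\le N$ and $N\kappa^3s^8\ell^{10}\le C/\ell$.

Put $W=\max_i\theta_i-\min_i\theta_i$ and $R=s\ell$. For fixed $p\geq1$, we have $E[W^p\mid v]\le C_pR^p$. Moreover, in any filtration,
$$
E[W^p\mid\cdot\,]\le R^p\text{ at all times, except with probability }N^{-\omega(1)}.\tag{1}
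$$
Indeed, by Jensen's and Doob's inequalities, the exceptional probability is at most $EW^\ell/R^\ell\le N(C/\sqrt\ell)^\ell$.

For any prior and rule, define
$$
b_t=E[\tanh(x_t^\top\theta)\mid\mathcal F_{t-1}],\qquad B=E\sum_tb_t^2 .
$$
A sign with mean $b$ has divergence between $b^2/2$ and $b^2$ from a fair sign. The chain rule and Pinsker's inequality give
$$
\mathrm{KL}(P_Q\|P_0)\le B,\qquad \mathrm{TV}(P_Q,P_0)\le\sqrt{B/2}.\tag{2}
$$
Let $b_t(\psi)$ be defined by conditioning also on a latent parameter $\psi$. The average of $\mathrm{KL}(P_\psi\|P_0)$ equals $\mathcal I(\psi;\mathcal F)+\mathrm{KL}(P_Q\|P_0)$, where $\mathcal I$ is mutual information. Hence
$$
E\sum_tb_t(\psi)^2\le2\,\mathcal I(\psi;\mathcal F)+2B.\tag{3}
$$

Finally, let the abilities be independent $\mathcal N(0,v)$. Let $\Gamma$ be the Kolmogorov distance between their empirical and true distributions, so that $E\Gamma\le C/\sqrt N$. Every vector $y$ satisfies
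$$
\tau(y,\theta)\le C\left(\frac{|y-\theta|}{\sqrt{Nv}}+\Gamma\right).\tag{4}
$$
To see this, charge each discordant pair to the member $i$ with the larger error. The other ability is within $2|y_i-\theta_i|$ of $\theta_i$. At most $N(C|y_i-\theta_i|/\sqrt v+2\Gamma)$ items qualify. Sum over $i$ and apply Cauchy–Schwarz.

### 4.2 Foundation Lemmas

For a pair $i,j$, write $D=\theta_i-\theta_j$. Let $m$ be the current posterior mean of $D$. Let $b$ and $V$ be the current posterior mean and variance of $\tanh D$.

**Lemma 1. Posterior moments.** *Under the prior $\mathcal N(0,v\,\mathrm{Id})$, the following hold for every record. All moments are posterior moments.*

*(a) If item $i$ has had at most $k$ comparisons, then $\operatorname{Var}\theta_i\ge w_k$. If also $|b|\le1/2$, then $V\ge\min(1,w_k)/4$. The last bound holds for mixtures over $v$, with $w_k$ evaluated at the smallest $v$.*

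*(b) If $i$ and $j$ have each had at most $k$ comparisons and have met $n$ times, then $\operatorname{Var}D\ge2w_k-2nw_k^2$.*

*(c) If every item has had at most $k$ comparisons, then*
$$
|b-m|\le|b|\,EW^2+C(1+vk)EW^5 .
$$

*Proof.* Put $S=\sum Y_tx_t$ and $L=\sum x_tx_t^\top$. The posterior density $p$ satisfies
$$
\log p=-\frac{|\theta|^2}{2v}+\theta^\top S-\sum_t\log\cosh(x_t^\top\theta)+\text{constant},
$$
so $-\nabla^2\log p\preceq\mathrm{Id}/v+L$. Integration by parts and Cauchy–Schwarz give, for any direction $x$,
$$
\operatorname{Var}f\ge\frac{(E\,x^\top\nabla f)^2}{x^\top(\mathrm{Id}/v+L)x}.
$$

For (a), take $x=e_i$, first with $f=\theta_i$ and then with $f=\tanh D$. The second choice gives $V\ge w_k(1-b^2-V)^2$. This inequality passes to mixtures by conditioning on $v$ and applying Jensen's inequality. When $|b|\le1/2$, it forces $V\ge1/4$ or $V\ge w_k/4$.

For (b), take $x=e_i-e_j$ and $f=D$. Then $\operatorname{Var}D\ge2/(1/v+k+n)\ge2w_k-2nw_k^2$.

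For (c), the matrix $G=(\mathrm{Id}/v+L)^{-1}$ has nonnegative entries and row sums $v$. Write
$$
\nabla\log p=-G^{-1}\theta+S+e(\theta),\qquad e(\theta)=\sum_tx_t\{x_t^\top\theta-\tanh(x_t^\top\theta)\}.
$$
Since $\|e\|_\infty\le kW^3/3$, the variable $\Delta=x^\top Ge$ satisfies $|\Delta|\le vkW^3$. Integration by parts in the direction $Gx$ gives
$$
E[(D-x^\top GS-\Delta)f(D)]=x^\top Gx\,Ef'(D).
$$
Take $f(D)=(D-m)^2-\operatorname{Var}D$. Both $f$ and $f'$ have mean zero, so
$$
|E(D-m)^3|=|E[\Delta f(D)]|\le Cvk\,EW^5 .
$$
Now $\tanh D=D-D^3/3+O(|D|^5)$ and $ED^3=E(D-m)^3+3m\operatorname{Var}D+m^3$. Therefore
$$
|b-m|\le|m|EW^2+C(1+vk)EW^5 .
$$
Substituting $|m|\le|b|+EW^3$ proves (c). ∎

The next lemma limits how often one pair can be compared while it is nearly balanced. It is used in both the construction and the lower bound.

**Lemma 2. Balanced comparisons of one pair.** *Take any prior and rule, $0<h\le1/2$ and $0<r\le1$. For a fixed pair, let $n$ count its comparisons made while $|b|\le h$ and $V\ge r$.*

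*(a) $En^2\le C(hr^{-3/2}+r^{-1/2})\,En$.*

*(b) If $h\le\sqrt r$, and the prior satisfies $P(|\tanh D|\le y)\le\rho y$ for all $y>0$, then*
$$
En\le C\rho\{h/r+\log(2/r)\}.
$$

*Proof.* Put $X=\tanh D$. Its posterior mean $b$ is a martingale. When the pair is compared, $b$ changes by $YV/(1+Yb)$.

Divide the counted comparisons into levels $V\in[q,2q)$, where $q=r,2r,\dots$ and $q\le1$. Fix a level and put $H=h+4q$. Define $\phi(y)=y^2/(2H)$ for $|y|\le H$, and $\phi(y)=|y|-H/2$ otherwise. This function is convex and 1-Lipschitz.

At a counted comparison of this level, both possible new values of $b$ lie in $[-H,H]$. Thus $\phi(b)$ increases in conditional expectation by at least $q^2/(2H)$. At every other step its expected increase is nonnegative.

Starting just before any such comparison, the total expected future increase is at most the posterior expectation of $|X-b|$. This is at most $\sqrt{2q}$. Hence the expected remaining count at this level is at most
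$$
C(h+q)q^{-3/2}.\tag{5}
$$
Summing over levels bounds the expected remaining count, from any time, by $C(hr^{-3/2}+r^{-1/2})$. Also, $n^2$ is at most twice the sum, over counted times, of the count from that time onwards. This proves (a).

For (b), consider the first counted comparison of level $q$, if there is one. Chebyshev's inequality gives posterior probability at least $1/2$ to $|X|\le h+2\sqrt q\le3\sqrt q$. Such a comparison therefore occurs with probability at most $6\rho\sqrt q$. Multiply by (5) and sum over levels. ∎

**Lemma 3. The Swiss record is nearly fair.** *For the Swiss phase, $B\le C/\ell$ and $E\sum_tb_t(v)^2\le C\ell$.*

*Proof.* When $n$ items are free, two of their posterior means differ by at most $E[W\mid\mathcal F_{t-1}]/(n-1)$. The selected differences $m_t$ therefore satisfy
$$
E\sum_tm_t^2\le CR^2\sum_{k\le K}\ \sum_{n>n_k}\frac1{(n-1)^2}\le CR^2\sum_{k\le K}\frac1{n_k}\le\frac C\ell .
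$$

Next, $\mathcal I(v;\mathcal F)\le\mathcal I(v;\theta)\le C\ell$. For the second inequality, compare with the uniform mixture over a grid of mesh $1/N$ in $u$. The grid has $O(N)$ points, and rounding $u$ changes the law of $\theta$ by bounded divergence. Thus (3) gives
$$
E\sum_tb_t(v)^2\le C\ell+2B.
$$

Apply Lemma 1(c) conditionally on $v$, average over $v$, and use (1). This gives
$$
E(b_t-m_t)^2\le2R^4Eb_t(v)^2+C\kappa^2R^{10}.
$$
Summing over at most $NK$ comparisons,
$$
B\le C/\ell+CR^4(\ell+B)+CN\kappa^3s^8\ell^{10}.
$$
Assumption 2 now yields both claims. ∎

**Lemma 4. The Swiss phase learns the abilities given their scale.** *Under $P_Q$,*
$$
E|\theta-Z(v)|^2\le N/K+Cs^2\ell^5(1+Ns).
$$

*Proof.* First condition on $v$. Regard $Z$ as a running score, starting at zero and changing by $w_kY_tx_t$ in round $k$. Let $\nu_t$ be the number of earlier meetings of the pair selected at time $t$. The conditional expected change in $|\theta-Z|^2$ is
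$$
2w_k^2-2w_k\{\operatorname{Cov}(D,\tanh D)+b_t(v)(m_t(v)-x_t^\top Z)\}.
$$
The covariance differs from $\operatorname{Var}D$ by at most $C\,EW^4$. By Lemma 1(b), the change is at most
$$
-2w_k^2+4w_k^3\nu_t+Cw_kEW^4+2w_k|b_t(v)|\,|m_t(v)-x_t^\top Z|.\tag{6}
$$

Let $f_k=E|\theta-Z|^2-Nw_k$, evaluated after round $k$. Then $f_0=0$. We claim that
$$
\sum_{t\text{ in round }k}E(m_t(v)-x_t^\top Z)^2\le2f_{k-1}.\tag{7}
$$
For each item $i$, stop just before it is used in round $k$, or at the end of the round if it is unused. Its score has not yet changed, and its posterior variance is at least $w_{k-1}$. Its posterior mean $\mu_i$ at that time thus satisfies
$$
E(\mu_i-Z_i)^2\le E(\theta_i-Z_i)^2-w_{k-1}.
$$
The pairs in a round are disjoint, so summing over $i$ proves (7).

Round $k$ contains at least $(N-n_k)/2$ comparisons, and $w_{k-1}-w_k=w_k^2+w_k^2w_{k-1}$. Let $c_k$ be the sum of $Eb_t(v)^2$ over the round. Then (6) and (7) give
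$$
f_k-f_{k-1}\le J_k+2w_k\sqrt{2c_kf_{k-1}},
$$
where
$$
J_k=n_kw_k^2+Nw_k^2w_{k-1}+CNR^4w_k+4w_k^3\sum_{t\text{ in round }k}E\nu_t .
$$
Put $f^*=\max_kf_k$. Since $\sum_{k\ge1}w_k^2\le v$, Cauchy–Schwarz yields $f^*\le\sum J_k+(8vf^*\sum c_k)^{1/2}$. Consequently
$$
f^*\le2\sum_kJ_k+8v\sum_kc_k.\tag{8}
$$

Now average over $v$. Lemma 3 bounds the last term by $Cs^2\ell$. Since $w_k\asymp s^2/(1+ks^2)$, the first three terms of $J_k$ sum to at most $Cs^2\ell^5(1+Ns)$.

It remains to bound the repeated meetings. For $r=s^2,s^2/2,\dots$, consider the block of rounds with $s^2/(1+ks^2)\in(r/2,r]$. It ends by round $2/r$. Let $n_{ij}$ count all meetings of $i,j$ up to its end.

Place a comparison in class $p$ if the number of free items is in $[2^p,2^{p+1})$. There are $O(\ell)$ classes. Up to the end of the block, class $p$ contains at most $C2^p/r$ comparisons. Outside the exceptional event in (1), they all have
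$$
|b|\le h_p:=CR2^{-p}+R^3,\qquad V\ge cr,
$$
where the second bound is Lemma 1(a). Apply Lemma 2(a) to each pair and class. Its proof is unchanged when the count is restricted to a class, since the class is known before the comparison. We obtain
$$
E\sum_{i<j}n_{ij}^2\le C\ell\sum_p(h_pr^{-3/2}+r^{-1/2})\frac{2^p}r
\le C\ell\{(\ell R+NR^3)r^{-5/2}+Nr^{-3/2}\}.
$$
The exceptional event is negligible because the budget is polynomial in $N$.

The block's contribution to $E\sum_t w_k^3\nu_t$ is at most $Cr^3$ times this bound. Summing over $r$ gives $Cs^2(\ell^3+Ns^2\ell^4+Ns\ell)$. Substitute in (8) and use $w_K\le1/K$. ∎

A high hierarchical PSR also requires the posterior of $v$ to concentrate. The next two lemmas achieve this using only nearly fair comparisons.

**Lemma 5. Every score profile occurs.** *Use setting (A). For each continuous $h:I\to\mathbb R$ and $\varepsilon>0$, there is $c>0$ such that at least $cN$ items satisfy $\|z_i-h\|_\infty<\varepsilon$, with probability tending to one under both $P_0$ and $P_Q$. Also, for $a<1$,*
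$$
E_0\sum_i\int_Iz_i'(u)^2\,du\le CN.\tag{9}
$$

*Proof.* Enlarging $I$ if necessary, assume $a<1$. By Lemma 3 and (2), it suffices to work under $P_0$. We have
$$
z_i(u)=\sum_{k\le K}\frac{s\,\xi_{ik}}{1/u+ks^2}.
$$
The summands are martingale differences. Their orthogonality bounds the second moment of $z_i$ in the Sobolev space $H^1(I)$. This proves (9) and gives tightness in $C(I)$.

Choose distinct items $i,j$ uniformly, independently of the record. Replace their outcomes in unused rounds by fresh fair signs. Also replace the outcome of $j$ by a fresh sign whenever it meets $i$. The result is two independent sequences of independent fair signs.

In each round a replacement has probability $O(\ell^5/N)$. By orthogonality, the replacements change $z_i,z_j$ by $o(1)$ in mean square in $H^1(I)$, and hence in $C(I)$. The Lindeberg theorem now shows that $(z_i,z_j)$ converges to two independent copies of
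$$
z(u)=\int_0^\infty\frac{d\beta_t}{1/u+t},
$$
where $\beta$ is Brownian motion. A second-moment calculation then shows that the empirical distribution of the $z_i$ converges in probability to the law of $z$.

The support of this centred Gaussian law is a closed subspace of $C(I)$. If it were proper, a nonzero signed measure $\lambda$ would satisfy
$$
\int_I\frac{\lambda(du)}{1/u+t}=0\qquad\text{for all }t>0 .
$$
Expanding at $t=\infty$ shows that $\lambda$ annihilates all polynomials in $1/u$. These are dense in $C(I)$, so $\lambda=0$, a contradiction. Every open ball therefore has positive probability, and the portmanteau theorem finishes the proof. ∎

**Lemma 6. The scale can be learned from nearly fair comparisons.** *Use setting (A), and fix $a<1$ and $\gamma>0$. The Swiss phase can be followed by $O(s^{-2})$ comparisons so that, for large $N$, the whole record has $\mathrm{TV}(P_Q,P_0)\le\gamma$. Moreover, some vector $y$ determined by this record satisfies*
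$$
P_Q\{E_Q[\,|\theta-y|^2\mid\mathcal F]>\gamma Ns^2\}\le\gamma .
$$

*Proof.* Freeze the functions $Z_i$ at the end of the Swiss phase. Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net of $I$. Write $E_t$ for posterior expectation under $Q$, and put $\bar u_t=E_tu$ and $U_t=\operatorname{Var}_tu$. Call item $i$ *accurate* if $E_t(\theta_i-Z_i(v))^2\le\varepsilon^2s^2$.

The **scale phase** has $\lfloor1/(\varepsilon s^2)\rfloor$ steps. At each step, choose a net point $c$ within $\varepsilon$ of $\bar u_t$. Compare two distinct accurate items $i,j$ satisfying
$$
\sup_{u\in I}|z_i(u)-(u-c)|<\varepsilon,\qquad \|z_j\|_\infty<\varepsilon .
$$
Stop early if no such items exist, or if $E_tW^6>R^6$.

By Lemma 4, the nonnegative martingale $E_t|\theta-Z(v)|^2$ has mean $o(Ns^2)$. With probability tending to one, only $o(N)$ items are therefore inaccurate at each time. Lemma 5 and (1) show that early stopping has probability $o(1)$.

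For the selected pair, the triangle inequality and $R^3=o(s)$ give
$$
\big(E_t\{\tanh D-s(u-\bar u_t)\}^2\big)^{1/2}\le6\varepsilon s.\tag{10}
$$
Thus $|b|\le6\varepsilon s$, and this phase adds at most $36\varepsilon$ to $B$.

If $U_t\ge144\varepsilon^2$, then (10) also gives
$$
\operatorname{Cov}_t(u,Y)\ge sU_t-6\varepsilon s\sqrt{U_t}\ge sU_t/2 .
$$
At such a step, $E_t(\bar u_{t+1}-\bar u_t)^2\ge s^2U_t^2/4$. The expected squared increments of $\bar u_t$ sum to at most $a^{-2}$. Hence, at some step $t$,
$$
E[U_t^2;\ U_t\ge144\varepsilon^2,\text{ not stopped}]\le5\varepsilon/a^2 .
$$
Since $EU_t$ is nonincreasing, the final variance $U$ satisfies $EU\le C\sqrt\varepsilon+o(1)$.

Let $\bar u$ be the final posterior mean and put $y=Z(s^2\bar u)$. Cauchy–Schwarz gives
$$
E_Q[\,|\theta-y|^2\mid\mathcal F]\le2E_Q[\,|\theta-Z(v)|^2\mid\mathcal F]+2s^2\sqrt U\sum_i\int_Iz_i'^2 .
$$
The first term is $o_P(Ns^2)$. By (9) and Lemma 3, the last sum is $O_P(N)$, independently of $\varepsilon$. Choose $\varepsilon$ small and apply (2). ∎

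### 4.3 Main theorems

**Theorem 1. Coin tosses can have PSR close to one.** *Fix the half-$t$ prior of the BBTM and $\eta>0$. For all large $N$, there is a rule using at most $N^{5/4}\log^5N$ comparisons such that, with probability at least $1-\eta$ under $P_0$:*

1. *the exact posterior has $\mathrm{PSR}\ge1-\eta$;*
2. *some ranking has posterior expected Kendall distance at most $\eta$.*

*Proof.* For ease of notation take $N+8$ items, and use setting (A). Constants in this proof may depend on $\eta$ and $g$, but not on $a$.

**Opening phase.** Form four disjoint pairs from eight items, and compare each pair $s^{-2}$ times. These items are not used again. Let $S_p$ be the sum of the outcomes for pair $p$. With $P_0$-probability at least $1-\eta/2$, all four sums satisfy $|S_p|\le\sqrt{8/\eta}\,/s$. Stop if this fails. Otherwise condition on the opening record, and let $Q'$ be the resulting BBTM posterior.

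The likelihood for pair $p$ is proportional to
$$
\lambda_p(D)=\exp(S_pD-s^{-2}\log\cosh D).
$$
Since $\log\cosh D\ge c\min(D^2,|D|)$, for large $N$ we have
$$
(1+D^2/s^2)\lambda_p(D)\le Ce^{-|D|/s}.
$$
Put $\zeta=\sqrt v/s$. Under the prior, $D\sim\mathcal N(0,2s^2\zeta^2)$ given $\zeta$. The last display and Jensen's inequality give
$$
E[(1+D^2/s^2)\lambda_p(D)\mid\zeta]\le\frac C{1+\zeta},\qquad E[\lambda_p(D)\mid\zeta]\ge e^{-\zeta^2}.
$$
The assumptions on $g$ now show that the $Q'$-density of $\zeta$ is at most $C(1+\zeta)^{-4}$. The same bounds show that the four differences have posterior second moments $O(s^2)$. The four pair sums remain $\mathcal N(0,2v)$ given $v$, so the eight abilities also have second moments $O(s^2)$.

Let $O=\{u\notin[a,1/a]\}$, where $u=\zeta^2$. Then
$$
Q'(O)+E_{Q'}[u;O]\le C\sqrt a,\qquad Q'(u<a^{1/4})\le Ca^{1/8}.\tag{11}
$$

**Remaining phases.** Given $v$, the other $N$ abilities are still independent $\mathcal N(0,v)$. Let $Q$ be $Q'$ conditioned on $O^c$. Run the Swiss and scale phases on those $N$ items, with working prior $Q$ and $\gamma=a^2$. For the remaining record, Lemma 6 and (11) give
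$$
\mathrm{TV}(P_{Q'},P_0)\le C\sqrt a.\tag{12}
$$

Let $\vartheta$ be $\theta$ with the eight opening coordinates set to zero. Extend the vector $y$ of Lemma 6 by zeros too. For small $a$ and large $N$, the following hold with $P_{Q'}$-probability at least $1-Ca^{1/8}$:
$$
\begin{gathered}
E_Q[\,|\vartheta-y|^2\mid\mathcal F]\le a^2Ns^2,\qquad E_{Q'}[\,|\theta-\vartheta|^2\mid\mathcal F]\le a^2Ns^2,\\
Q'(O\mid\mathcal F)\le a^{3/8},\qquad E_{Q'}[\,|\vartheta|^2\mathbf 1_O\mid\mathcal F]\le a^{3/8}Ns^2,\\
|y^\circ|^2\ge a^{1/4}Ns^2/2,\qquad |y|^2\le2|y^\circ|^2 .
\end{gathered}
$$
The first two lines follow from Lemma 6, the opening bounds and Markov's inequality.

For the third line, except with probability $Ca^{1/8}$, we have $u\ge a^{1/4}$ and $|\vartheta-y|^2\le aNs^2$. Hence
$$
|\vartheta-y|^2\le a^{3/4}Nv.\tag{13}
$$
Both $|\vartheta|^2$ and $|\vartheta^\circ|^2$ equal $(1+o_P(1))Nv$, which gives the third line.

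Split the full posterior according to $O$. The six bounds yield
$$
E_{Q'}[\,|\theta^\circ-y^\circ|^2\mid\mathcal F]\le2a^2Ns^2+2a^{3/8}Ns^2+2a^{3/8}|y|^2\le\delta|y^\circ|^2,
$$
with $\delta=Ca^{1/8}$. The total posterior variance is therefore at most $\delta|y^\circ|^2$, while $|\mu^\circ|\ge(1-\sqrt\delta)|y^\circ|$. Thus
$$
\mathrm{PSR}\ge1-\frac{\delta}{(1-\sqrt\delta)^2}.
$$

By (4) and (13), $E_{Q'}\tau(y,\theta)\le Ca^{1/8}$ for large $N$. So the posterior expectation of $\tau(y,\theta)$ is at most $a^{1/16}$, except with probability $Ca^{1/16}$.

Both conclusions are events determined by the record, so (12) transfers them to $P_0$. Choose $a$ sufficiently small. The total budget is at most $NK/2+O(s^{-2})\le N^{5/4}\ell^5$. ∎

**Theorem 2. Square-root law.** *Let $Q=\mathcal N(0,s^2\mathrm{Id})$.*

*(a) For $s=1/N$, there are a rule using at most $N^4$ comparisons and an estimated ranking such that*
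$$
\mathrm{TV}(P_Q,P_0)\le\frac C{\sqrt{\log N}},\qquad E_Q\tau\le\frac{C\log^{5/2}N}{\sqrt N}.
$$

*(b) Let $s=s_N>0$ be bounded. For any rules with finite budgets and any estimated rankings,*
$$
E_Q\tau=o\big((N\log N)^{-1/2}\big)\quad\Longrightarrow\quad\mathrm{TV}(P_Q,P_0)\to1 .
$$

*Proof.* For (a), use the Swiss phase with $a=1$ in setting (B), and rank by $Z(s^2)$. Lemma 3 and (2) give the first bound. Lemma 4 gives $E|\theta-Z(s^2)|^2\le Cs^2\ell^5$, and (4) gives the second.

For (b), put $\epsilon_N=E_Q\tau$. Choose $\delta\ge N^{-3/2}$ such that $\epsilon_N/\sqrt\delta\to0$ and $N\delta\ell\to0$. Let $d=1/(\delta s^2)$.

**Step 1: most items receive at least $d$ comparisons.** Given $\mathcal F$ and the other abilities, draw a conditionally independent copy $\theta_i'$ of $\theta_i$. Replacing $\theta_i$ by $\theta_i'$ preserves the joint law of abilities and record.

Suppose $i$ has fewer than $d$ comparisons. Its conditional density $p$ satisfies $(\log p)''\ge-(s^{-2}+d)\ge-2d$. Expanding about the mode shows that $\sup p\le\sqrt d$. For fixed $\gamma>0$, the conditional probability of $|\theta_i-\theta_i'|\le\gamma s\sqrt\delta$ is therefore at most $2\gamma$.

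Fix $A>0$. Both copies lie in $[-As,As]$ except with probability at most $2/A^2$. Since $N\sqrt\delta\ge N^{1/4}$, Chernoff's inequality on a grid gives the following with probability tending to one. Every subinterval of $[-As,As]$ of length $\gamma s\sqrt\delta$ contains at least $cN\sqrt\delta$ other abilities, where $c=c(A,\gamma)>0$.

An item lying between the two copies is misranked relative to $i$ for exactly one of them. Markov's inequality, averaged over $i$, yields
$$
\frac1N\sum_iP_Q(i\text{ has fewer than }d\text{ comparisons})\le2\gamma+\frac2{A^2}+\frac{2\epsilon_N}{c\sqrt\delta}+o(1).
$$
As $A$ and $\gamma$ are arbitrary, the left side tends to zero.

Call a comparison *early* if one of its items has had fewer than $d$ previous comparisons. With probability tending to one, there are at least $Nd/4$ early comparisons.

**Step 2: few early comparisons are nearly fair.** Put
$$
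h=(N\delta)^{1/4}s/N,\qquad r=1/(8d).
$$
For large $N$ we have $h\le\sqrt r\le1/2$. By Lemma 1(a), an early comparison with $|b|\le h$ has $V\ge r$. Lemma 2(b) applies to every pair with $\rho=C/s$. The expected number of such comparisons is therefore at most
$$
\frac{CN^2}s\{hd+\log(16d)\}
=CNd\Big\{(N\delta)^{1/4}+N\delta\,s\log\frac{16}{\delta s^2}\Big\}=o(Nd).
$$
The last step uses $s\log(16/(\delta s^2))=O(\ell)$, which holds for bounded $s$. Hence, with probability tending to one,
$$
\sum_tb_t^2\ge\frac{Nd}8h^2=\frac1{8\sqrt{N\delta}}\longrightarrow\infty .
$$

**Step 3: the records separate.** The likelihood ratio is $\Lambda=dP_0/dP_Q=\prod_t(1+Y_tb_t)^{-1}$. We have
$$
E_Q[(1+Y_tb_t)^{-1/2}\mid\mathcal F_{t-1}]=\frac{\sqrt{1+b_t}+\sqrt{1-b_t}}2\le e^{-b_t^2/8}.
$$
Thus $E_Q[\sqrt\Lambda\exp(\sum b_t^2/8)]\le1$. For every $H>0$,
$$
1-\mathrm{TV}(P_Q,P_0)=E_Q\min(1,\Lambda)\le P_Q\Big(\sum_tb_t^2<H\Big)+e^{-H/8}.
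$$
Let $N\to\infty$ and then $H\to\infty$. ∎

### 4.4 Corollary

**Corollary 1. No internal measure is valid for both kinds of judge.** *Let the abilities be independent $\mathcal N(0,s^2)$. Run the Swiss phase with $a=1$ in setting (A) or (B), and rank by $Z(s^2)$. Every estimator of this ranking's Kendall distance, computed from the record, has mean absolute error at least $1/4-o(1)$ either for Bradley–Terry judges or for coin-tossing judges.*

*Proof.* We may assume that the estimator $\hat\tau$ lies in $[0,1]$. For Bradley–Terry judges, Lemma 4 and (4) give $E_Q\tau\to0$. For coin-tossing judges, the abilities are independent of the record, so $E_0[\tau\mid\mathcal F]=1/2$. The two errors sum to at least
$$
E_Q\hat\tau+\tfrac12-E_0\hat\tau-o(1).
$$
By Lemma 3 and (2), this is $1/2-o(1)$. ∎

## 5 Example and Discussion

### 5.1 Fixed variance with calibrated anchors

The constructions above use a small ability variance. This restriction disappears when some items have known abilities. The following example quantifies the adaptive-testing observation recalled in Section 2.2.

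**Proposition 1.** *Fix $s>0$. Take $N$ independent $\mathcal N(0,s^2)$ abilities and $M+1$ anchors of known ability, equally spaced over $[-s\ell,s\ell]$. For $2\le K\le N$, there are a rule using $K$ comparisons per unknown item and a ranking of those items such that*
$$
\mathrm{TV}(P_Q,P_0)\le\frac{C\ell\sqrt{NK}}M+o(1),\qquad E_Q\tau\le C\left(\sqrt{\frac{\log K}K}+\frac\ell M\right).
$$

*Proof.* Compare each unknown item $K$ times, always with the anchor minimising $|b|$. Put $R=s\ell$. Except with probability $N^{-\omega(1)}$, the item's posterior always gives mass at least $3/4$ to $[-R/2,R/2]$. The 1-Lipschitz function $c\mapsto E_t\tanh(\theta_i-c)$ then has a zero in $[-R,R]$. Hence $|b|\le R/M$, and (2) proves the first bound.

Let $c_t$ be the anchor ability used at the item's $t$-th comparison. Rounding $\theta_i$ to mesh $1/K$ gives a variable of entropy $O(\log K)$, and changes the law of its outcomes by bounded divergence. Their mutual information with $\theta_i$ is thus $O(\log K)$. By (3),
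$$
\sum_{t\le K}E\tanh^2(\theta_i-c_t)\le C\log K+2K(R/M)^2 .
$$
Take $y_i=c_t$ at the index with the smallest summand. For $j\ne i$, the ability $\theta_j$ is independent of $(\theta_i,y_i)$. The charging argument for (4) therefore gives $E\tau\le CE\min(1,|\theta_i-y_i|)$. The second bound follows. ∎

With $M=\lceil\sqrt N\ell^2\rceil$, a sufficiently large *constant* $K$ gives any prescribed accuracy with an asymptotically indistinguishable record. With $M=N$ and $K=\lfloor N/\ell^3\rfloor$, the record remains indistinguishable and $E\tau\le C\ell^2/\sqrt N$.

The proof of Theorem 2(b) also applies with $O(N)$ anchors. Only unknown items are used to define early comparisons. There are still $O(N^2)$ relevant pairs, each with $\rho=C/s$. With anchors, the exponent $1/2$ is therefore sharp at every fixed variance.

### 5.2 Scope of the results

Theorem 1 does not conflict with the convergence theorem in [1]. That theorem fixes $N$ and requires distinct abilities and a positive long-run frequency for every pair. It is also true that the formula for PSR does not involve the selection rule. The rule does determine the distribution of PSR under coin tosses, and that is what the construction exploits.

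The rule was designed for this purpose. We do not prove the same failure for the entropy or knowledge-gradient rules in [1]. The forged abilities are well separated relative to their posterior uncertainty, but their absolute spread is of order $N^{-1/8}\log^{-2}N$. They resemble genuine data from weakly discriminating judges. All results are asymptotic.

Two questions remain open. One is whether the constructions work at a fixed ability variance without anchors. The other is how to close the gap of order $\log^3N$ in Theorem 2.

## 6 Conclusions

Exact hierarchical Bayesian inference does not by itself protect a reliability measure from adaptive pairing. A suitable rule makes the BBTM report near-perfect reliability on coin tosses.

For independent Gaussian abilities, the limit of this ambiguity is Kendall distance $N^{-1/2}$, up to logarithmic factors. With weakly discriminating judges or calibrated anchors, a genuine ranking can reach that accuracy while its record remains indistinguishable from noise. At bounded variance, any rule that is substantially more accurate necessarily produces evidence that the judgements were not coin tosses.

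## References

[1] S. Jayasinghe, S. Walton, A. Rahat, A. Gray and C. Wheadon. Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416, 2026.

[2] T. Bramley. *Investigating the reliability of Adaptive Comparative Judgment*. Cambridge Assessment Research Report, 2015.

[3] T. Bramley and S. Vitello. The effect of adaptivity on the reliability coefficient in adaptive comparative judgement. *Assessment in Education* 26, 2019.

[4] I. Hamilton and N. Tawn. Parameter estimation in Comparative Judgement. arXiv:2405.12694, 2024.

[5] L. Y. Zhu. Three ways classical test theory can mislead about LLM judges. arXiv:2609.29709, 2026.

[6] D. Kunisky, D. A. Spielman and X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.

[7] D. E. Gilbert and M. T. Wells. Ludometrics: luck, and how to measure it. arXiv:1811.00673, 2018.

[8] B. Brocai and M. Becker. Pair difficulty matters: rethinking pairwise LLM-as-a-judge evaluation and consistency. arXiv:2609.37577, 2026.

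[9] E. M. L. A. van Krimpen-Stoop and R. R. Meijer. The null distribution of person-fit statistics for conventional and adaptive tests. *Applied Psychological Measurement* 23, 1999.

[10] R. de Heide and P. D. Grünwald. Why optional stopping can be a problem for Bayesians. *Psychonomic Bulletin & Review* 28, 2021. arXiv:1708.08278.

[11] E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *Journal of the Royal Statistical Society, Series B* 85, 2023.
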